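# What the Server Pays: Core-selecting Payments for Model Averaging in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A core-selecting mechanism for federated learning can value a coalition by averaging its members' local models and testing the average. Existing guarantees treat these values as arbitrary numbers and do not say how much the server pays. We determine this amount for quadratic test loss. Assign to each split of the $n$ participants into two groups its between-group sum of squares. The total VCG-like payment is the mean of this statistic, and the largest total payment in the core is exactly its minimum. With sampled coalitions, the largest total lies, with high probability, between the smallest and the $4n$-th smallest sampled value. For models of dimension $d$, the largest possible ratio of the core total to the VCG-like total is $\Theta(n^{-1/d})$ for fixed $d$, and $\Theta(\log d/\log n)$ for $\log_2^2 n\le d\le n$. For Gaussian local models with $\ln n\ll d\ll n/\ln n$, the ratio is $(1+o(1))e^{-1}4^{-n/d}$. In that regime, a server that samples polynomially many coalitions still pays almost the full VCG-like total.

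## I. Introduction

Federated learning lets data owners train a common model while their data stays with them [1]. Since the data is valuable, the server needs a rule for paying them. One approach pays each participant its effect on the others, in the manner of the Vickrey–Clarke–Groves (VCG) mechanism [2]. Another requires the outcome to lie in the core, so that no group prefers to proceed alone. Core-selecting auctions combine the two by choosing a core point close to the VCG point [3], [4].

Ji, Xu, Ge and Li [5] brought this design to federated learning. Their game has three distinctive features. The server belongs to every productive coalition, a participant values a model by its advantage over the participant's local model, and coalition models are obtained by aggregation without retraining. They bound a participant's gain from false input in terms of the gap between its VCG-like and core payments. They also replace the exponentially many core constraints by a random sample.

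Sampling guarantees for the core [5]–[7] bound the probability that a fresh random coalition objects. Iterative sampling [8] and pruning [9] have since been used to compute the least core. None of this work determines the total payment in the averaging game. In economics, competitive prices give core allocations of market games [10], and cores of large smooth economies approach competitive outcomes at polynomial rates [11]. Core conditions for games on graphs are known to involve cuts [12].

Our analysis also draws on vector balancing. The classical rounding method [13], [14] balances vectors with an error governed by the longest one. Gaussian vectors can be balanced with exponentially small error [15], [16]. The payment problem requires a different estimate, because the two groups may have any sizes and the benchmark is the average squared norm. Table I compares these results.

**Table I. Earlier results and the present ones.**

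| Work | Setting | Quantity controlled |
|---|---|---|
| [5]–[7] | general games | fraction of violated constraints |
| [13], [14] | bounded vectors | imbalance relative to the largest norm |
| [15], [16] | random numbers or vectors | $\ell_\infty$ discrepancy |
| This paper | arbitrary local models | exact core total and its worst-case ratio to VCG |
| This paper | sampled coalitions | total paid for each sample size |

We ask how much the server can pay when coalition models are averages, and whether sampling changes the answer. We obtain three groups of results.

1. We give an exact formula for the largest total payment in the core and an explicit approximation to the core-selecting payment vector.
2. We determine, up to constants and in two ranges of dimension, the largest fraction of the VCG-like total that the core can allow. No bound on the local models is assumed. This is the main technical result.
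3. We bound the sampled total by order statistics. For Gaussian local models, we find the sample size needed to reach each fraction of the VCG-like total. It is exponential in $d$.

Section II sets up the game. Sections III, IV and V treat the VCG-like, core-selecting and sampled mechanisms. Section VI compares them on Gaussian models, and Section VII concludes.

## II. Background and Problem Formulation

### A. Background of Model Averaging

We consider one round of federated averaging with participants $N=\{1,\dots,n\}$, where $n\ge4$. Participant $i$ uploads $\theta_i\in\mathbb R^d$, and a nonempty coalition $S$ has the model $\theta_S=|S|^{-1}\sum_{i\in S}\theta_i$. The accuracy of a model is
$$A(\theta)=A^*-\|\theta-\theta^*\|^2 .$$
This covers the negative mean squared test error of every predictor that is linear in its parameters. A linear change of variables, which commutes with averaging, brings that error to this form, with $d$ the rank of the test feature matrix.

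Put $u_i=\theta_i-\theta_N$, so that $\sum_iu_i=0$. We write $u(T)=\sum_{i\in T}u_i$ for a set $T$, and likewise for other indexed quantities. For $x\in\mathbb R^n$, we write $u(x)=\sum_ix_iu_i$. A set is *proper* if it is neither $\emptyset$ nor $N$.

### B. Problem Formulation

A member $i$ of $S$ has valuation $v_i(S)=A(\theta_S)-A(\theta_i)$. The server has a budget $b_0$, and the worth of $S$ together with the server is
$$w(S)=b_0+\sum_{i\in S}v_i(S).$$
Ji et al. truncate valuations at zero. With equal weights and equal preference constants, their game agrees with ours up to scale whenever pooling does not hurt a member. Section IV-C discusses the remaining case.

A payment vector $p\in\mathbb R^n$ gives the surpluses $\pi_i=v_i(N)+p_i$ and $\pi_0=b_0-p(N)$, which add up to $w(N)$. We call $p(N)$ the *total payment*.

**Definition 1 (Core).** Let $\mathcal S$ be a family of proper coalitions and let $\epsilon\ge0$. The set $C_\epsilon(\mathcal S)$ consists of the payments with $\pi_0,\dots,\pi_n\ge0$ and
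$$\pi(S)+\pi_0\ge w(S)-\epsilon,\qquad S\in\mathcal S .$$
If $\mathcal S$ contains all proper coalitions, this is the *strong $\epsilon$-core*, and for $\epsilon=0$ it is the *core*.

The VCG-like payment is $p_i^{VCG}=\sum_{j\ne i}\big(v_j(N)-v_j(N\setminus\{i\})\big)$. The *core-selecting payment* $p^*$ is the point of the core nearest to $p^{VCG}$ in Euclidean distance. The *sampled payment* $\hat p$ is the nearest point of $C_0(\mathcal S)$ for a random family $\mathcal S$. In [5], $\epsilon$ is made a variable of these programs to cope with empty cores. The core is nonempty here, so we use the unrelaxed programs.

**Definition 2 (Split statistic).** For a proper set $T$ of size $t$, let
$$B(T)=\frac{t(n-t)}{n}\|\theta_T-\theta_{N\setminus T}\|^2=\frac{n\|u(T)\|^2}{t(n-t)} .$$
Also let
$$\varphi=\min_TB(T),\qquad V=\frac1{n-1}\sum_i\|u_i\|^2 .$$

Note that $B(T)=B(N\setminus T)$. We assume that the budget is ample, namely $b_0\ge\epsilon+\max_TB(T)$.

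Define the *gradient payment* $p_i^\nabla=\langle\nabla A(\theta_N),u_i\rangle$. It plays the role of the competitive payment in [10], and its total is zero.

**Lemma 1.** *Write $p=p^\nabla+y$. Then $p(N)=y(N)$, and $\pi_i=\|u_i\|^2+y_i$ for $i\in N$. The constraint of the coalition $S=N\setminus T$ is*
$$y(T)\le\frac{|T|}{n}B(T)+\epsilon .\tag{1}$$

*Proof.* We have
$$A(\theta_N)-A(\theta_N+h)=-\langle\nabla A(\theta_N),h\rangle+\|h\|^2 .\tag{2}$$
Taking $h=u_i$ gives the formula for $\pi_i$. The constraint of $S$ rearranges to $p(T)\le|S|\big(A(\theta_N)-A(\theta_S)\big)+\epsilon$. By (2) with $h=-u(T)/|S|$, its right side is $p^\nabla(T)+\|u(T)\|^2/|S|+\epsilon$. ∎

In particular, $p^\nabla$ always lies in the core.

## III. Total Payment of the VCG-like Mechanism

We begin with the benchmark that the other two mechanisms try to approach.

**Theorem 1.** *We have $p_i^{VCG}=p_i^\nabla+B(\{i\})/n$ and $p^{VCG}(N)=V$. For every $1\le t<n$, the mean of $B(T)$ over the sets of size $t$ is also $V$.*

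*Proof.* By (2),
$$p_i^{VCG}=(n-1)\big(A(\theta_N)-A(\theta_{N\setminus\{i\}})\big)=p_i^\nabla+\frac{\|u_i\|^2}{n-1}.$$
This proves the first two claims. Since $\sum_{i\ne j}\langle u_i,u_j\rangle=-\sum_i\|u_i\|^2$, a uniform set $T$ of size $t$ satisfies
$$E\|u(T)\|^2=\Big(\frac tn-\frac{t(t-1)}{n(n-1)}\Big)\sum_i\|u_i\|^2=\frac{t(n-t)}{n}V .\qquad∎$$

Thus the VCG-like mechanism pays out the sample variance of the local models, and $\varphi\le V$.

## IV. Total Payment of the Core-selecting Mechanism

### A. An Exact Formula

Maximizing the total payment over the core is a linear program with exponentially many constraints. In the averaging game, two complementary constraints determine its value.

**Theorem 2.** *The largest total payment in the core is $\varphi$. In the strong $\epsilon$-core, it lies between $\varphi+\epsilon$ and $\varphi+2\epsilon$. The VCG-like payment is in the core if and only if all distances $\|\theta_i-\theta_j\|$, $i\ne j$, are equal.*

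*Proof.* Adding (1) for $T$ and $N\setminus T$ gives $p(N)\le B(T)+2\epsilon$. Conversely, $y_i=(\varphi+\epsilon)/n$ satisfies (1) for every $T$ and leaves all surpluses nonnegative.

If $p^{VCG}$ is in the core, then $V\le\varphi$, so $B$ is constant by Theorem 1. Hence $\|u_i\|$ and $\|u_i+u_j\|$ do not depend on $i\ne j$, and the distances are equal.

Conversely, suppose that all squared distances equal $2c$. Whenever $\sum_ix_i=0$,
$$\|u(x)\|^2=-\tfrac12\sum_{i,j}x_ix_j\|\theta_i-\theta_j\|^2=c\|x\|^2 .$$
Taking $x=\mathbf 1_T-(|T|/n)\mathbf 1$ gives $B\equiv c$. Then $p^{VCG}=p^\nabla+(\varphi/n)\mathbf 1$, which is in the core. ∎

The reason is competition. If the participants split into two groups with nearly the same average model, either group can replace the other.

Deciding whether $\varphi=0$ is NP-hard already for $d=1$. Given positive integers with sum $2s$, use them as local models together with two copies of $-s$. Then $\varphi=0$ exactly when the integers split into two parts of equal sum.

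We can also locate the whole vector $p^*$. Let
$$\eta=\Big(\frac1n\sum_i\big(B(\{i\})-V\big)^2\Big)^{1/2},$$
which vanishes when all $\|u_i\|$ are equal.

**Theorem 3.** *The core-selecting payment satisfies $\|p^*-p^\nabla-(\varphi/n)\mathbf 1\|_1\le\eta$.*

*Proof.* Work in the coordinates $y$. The point $(\varphi/n)\mathbf 1$ is the projection of $(V/n)\mathbf 1$ onto the half-space $y(N)\le\varphi$. The half-space contains the core and the point lies in the core, so it is also the projection onto the core.

By Theorem 1, the VCG point is at distance $\eta/\sqrt n$ from $(V/n)\mathbf 1$. Projection onto a closed convex set does not increase distances, and $\|\cdot\|_1\le\sqrt n\|\cdot\|$. ∎

### B. Dependence on the Model Dimension

Let $\rho(n,d)$ be the supremum of $\varphi/V$ over all local models in $\mathbb R^d$ with $V>0$. It is the largest fraction of the VCG-like total that a core-selecting mechanism can ever pay. Theorem 2 gives $\rho(n,d)=1$ for $d\ge n-1$.

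For smaller $d$, we first adapt the rounding method of [13], [14] to groups of unequal size. Write $a_i=\|u_i\|^2$.

**Lemma 2.** *Let $x\in[0,1]^n$ and $s=\sum_ix_i$. There are numbers $0\le e_i\le x_i(1-x_i)$ with $\sum_ie_i\le(d+1)/4$ such that*
$$\frac\varphi4\min\{s,n-s\}\le\varphi\Big(1-\frac1n\Big)\frac{s(n-s)}n\le\|u(x)\|^2+\sum_ie_ia_i .\tag{3}$$

*Proof.* Consider the polytope of all $X\in[0,1]^n$ with $u(X)=u(x)$ and $\sum_iX_i=s$. Each vertex has at most $d+1$ fractional coordinates. Choose a random vertex $X$ with mean $x$, and put $e_i=E[X_i(1-X_i)]$. The bounds on the $e_i$ follow from this count and Jensen's inequality.

Given $X$, place each $i$ in $T$ independently with probability $X_i$. Then
$$E\|u(T)\|^2=\|u(x)\|^2+\sum_ie_ia_i,\qquad E\big[|T|(n-|T|)\big]=s(n-s)-\sum_ie_i .$$
Every set $T$, including $\emptyset$ and $N$, satisfies $\|u(T)\|^2\ge\varphi|T|(n-|T|)/n$. Taking expectations and using $\sum_ie_i\le s-\sum_ix_i^2\le s(n-s)/n$ gives the second inequality of (3). The first is immediate. ∎

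**Theorem 4.** *All local models in $\mathbb R^d$ satisfy*

$$\text{(a)}\quad\varphi\le\frac{d+1}{n-1}\max_ia_i,$$

$$\text{(b)}\quad\varphi\le\frac{8\,(5+\log_2(d+1))}{\lfloor\log_2n\rfloor}\,V,$$

$$\text{(c)}\quad\varphi\le2^{14}\,d\,(6/n)^{1/d}\,V .$$

Part (a) is the classical type of estimate. It gives no useful bound on $\rho$, because $\max_ia_i$ can be of order $nV$. Parts (b) and (c) overcome this by using groups of many different sizes.

*Proof of (a).* Take $x=\frac12\mathbf 1$ in (3). ∎

*Proof of (b).* Order the participants so that $a_1\ge\dots\ge a_n$, and put $a_i=0$ for $i>n$. Fix an integer $1\le k\le n/2$ and let $\lambda=1/(2k)$. Set $x_i=0$ for $i\le k$ and $x_i=\lambda$ for $k<i\le n$. Then $\lambda n/2\le s\le n/2$.

Since $u(N)=0$, the Cauchy–Schwarz inequality gives
$$\|u(x)\|^2=\lambda^2\Big\|\sum_{i\le k}u_i\Big\|^2\le\lambda^2\Big(\sum_{i\le k}i^{-1/2}\Big)\sum_{i\le k}i^{1/2}a_i\le\lambda\sum_{i\le k}\sqrt{i/k}\;a_i .$$
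In Lemma 2 we have $e_i=0$ for $i\le k$, $e_i\le\lambda$ for all $i$, and $\sum_ie_i\le d/2=\lambda dk$. Hence $\sum_ie_ia_i\le\lambda\sum_{k<i\le(d+1)k}a_i$, and (3) yields
$$\frac{\varphi n}8\le\sum_{i\le k}\sqrt{i/k}\;a_i+\sum_{k<i\le(d+1)k}a_i .$$

Sum this over the $\lfloor\log_2n\rfloor$ powers of two $k\le n/2$. The first sums give $a_i$ a total coefficient at most $1/(1-2^{-1/2})<4$. The second sums contain $a_i$ at most $1+\log_2(d+1)$ times. Since $\sum_ia_i\le nV$, the claim follows. ∎

*Proof of (c).* We build a growing subspace in which imbalances can be cancelled by participants of small norm. Each increase in the group size by a factor of order $d/\varphi$ will add one dimension.

Assume $\varphi>0$ and rescale so that $\sum_ia_i=n$. Then $1\le V\le2$ and $\varphi\le2$. For $j\ge0$, define
$$q=\frac{2^{14}d}\varphi,\qquad\lambda_j=\frac{2q^j}n,\qquad r_j=4\sqrt{n/\lambda_j},\qquad F_j=\{i:a_i\le\lambda_jn\},$$
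$$Z_j=\{u(\xi):\|\xi\|_\infty\le1,\ \xi_i=0\text{ for }i\notin F_j\}.$$
The sets $Z_j$ are convex, symmetric and increasing in $j$. Also $|N\setminus F_j|\le1/\lambda_j\le n/2$.

We use the following fact. If $Y$ is a random vector in a nonzero subspace of $\mathbb R^d$, then some unit vector $\omega$ in that subspace satisfies
$$E|\langle Y,\omega\rangle|\ge E\|Y\|/\sqrt{2d}.\tag{4}$$
Indeed, an independent standard Gaussian vector $G$ in the subspace has $E|\langle Y,G\rangle|=\sqrt{2/\pi}\,E\|Y\|$ and $E\|G\|\le\sqrt d$.

Let $(H_j)$ be the statement that $Z_{j-1}$ contains the ball of radius $r_j$ about the origin in some $j$-dimensional subspace $W_j$.

*Step 1: $(H_1)$ holds.* From $B(\{i\})\ge\varphi$ we get $a_i\ge\varphi/2$. Apply (4) to $u_i$ with $i$ uniform in $F_0$. This gives a unit vector $\omega$ with
$$\sum_{i\in F_0}|\langle u_i,\omega\rangle|\ge\frac n4\sqrt{\varphi/d}\ge r_1 .$$
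So $Z_0$ contains a vector of norm at least $r_1$, together with the segment joining it to its negative.

*Step 2: an imbalance remains outside $W_j$.* Suppose that $(H_j)$ holds and $\lambda:=\lambda_j\le1/3$. Let $x_i=\lambda$ on $F_{j-1}$ and $x_i=0$ outside $F_j$. On $F_j\setminus F_{j-1}$, let the $x_i$ be independent Bernoulli variables with mean $\lambda$. Then
$$E\|u(x)\|^2\le\lambda^2\|u(N\setminus F_j)\|^2+\lambda n\le2\lambda n .$$
With probability at least $1/2$, therefore, $\|u(x)\|\le2\sqrt{\lambda n}=\lambda r_j/2$.

Let $Y$ be the component of $u(x)$ orthogonal to $W_j$. On the event just described, $(H_j)$ gives $u(x)-Y=\frac\lambda2u(\xi)$ for some $\xi$ supported on $F_{j-1}$ with $\|\xi\|_\infty\le1$. The vector $x'=x-\frac\lambda2\xi$ has $u(x')=Y$. Its entries lie in $[\lambda/2,1/2]$ on $F_{j-1}$ and in $\{0,1\}$ elsewhere. Its sum $s$ therefore satisfies $\min\{s,n-s\}\ge\lambda n/4$.

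Apply Lemma 2 to $x'$. The $e_i$ vanish outside $F_{j-1}$, so
$$\frac{\varphi\lambda n}{16}\le\|Y\|^2+\frac d2\lambda_{j-1}n=\|Y\|^2+\frac{\varphi\lambda n}{2^{15}} .$$
Thus $\|Y\|^2\ge\varphi\lambda n/32$ with probability at least $1/2$. In particular, $W_j\ne\mathbb R^d$.

*Step 3: $(H_{j+1})$ holds.* By Step 2 and (4), some unit vector $\omega\perp W_j$ satisfies $E|\langle u(x),\omega\rangle|\ge\frac1{16}\sqrt{\varphi\lambda n/d}$. Define
$$z=\lambda^{-1}E\big[\operatorname{sign}\langle u(x),\omega\rangle\;u(x)\big].$$
Since $x$ is nonnegative, is supported on $F_j$, and has $Ex_i\le\lambda$, we have $z\in Z_j$. Moreover,
$$\|z\|\le\sqrt{2n/\lambda}\le r_j/2,\qquad\langle z,\omega\rangle\ge\frac1{16}\sqrt{\frac{\varphi n}{d\lambda}}=2r_{j+1}.$$
Put $W_{j+1}=W_j+\mathbb Rz$. Let $h=cz+h'$ with $h'\in W_j$ and $\|h\|\le r_{j+1}$. Pairing with $\omega$ gives $|c|\le1/2$. Hence $\|h'\|\le r_{j+1}+r_j/4\le r_j/2$. So $h$ is the midpoint of $2cz$ and $2h'$, both of which lie in $Z_j$.

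If $\lambda_d\le1/3$, these steps would prove $(H_{d+1})$, which is impossible. Therefore $q>(n/6)^{1/d}$. Since $V\ge1$, this proves (c). ∎

The slow decay in (b) and the exponent in (c) are both necessary. The following construction uses a separate block of coordinates to unbalance the splits in each range of sizes.

**Theorem 5.** *For all positive integers $D$ and $L$ with $DL\le d$,*
$$\rho(n,d)\ge\frac{\min\{1,Dn^{-1/L}\}}{128L}.$$

*Proof.* Choose $f_1,\dots,f_D\in\mathbb R^D$ with Gram matrix $I+\mathbf 1\mathbf 1^{\mathsf T}$. Let $q=\lceil n^{1/L}\rceil$ and $m_\ell=\min\{n,Dq^{\ell-1}\}$ for $\ell=1,\dots,L$.

Each model consists of $L$ blocks in $\mathbb R^D$. For block $\ell$, divide the first $m_\ell$ participants into $D$ classes, possibly empty, of size at most $q^{\ell-1}$. Give the members of class $c$ the vector $\sqrt{n/m_\ell}\,f_c$, and give everyone else zero. Then $\sum_i\|\theta_i\|^2=2nL$, so $V\le4L$.

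Take a set $T$ of size $1\le t\le n/2$, and put $\lambda=t/n$. Let $\ell\le L$ be the largest index with $\lambda q^{\ell-1}\le1/2$. Then $\lambda q^\ell>1/2$, either by maximality or because $q^L\ge n$. Put $s=\lambda m_\ell$. If $m_\ell=n$, then $s\ge1$. Otherwise $s\ge D/(2q)\ge Dn^{-1/L}/4$.

Suppose that class $c$ of block $\ell$ has $n_c$ members, of whom $t_c$ lie in $T$. Put $\tau=\sum_ct_c$. Since $t_c$ is an integer and $\lambda n_c\le1/2$, we have $(t_c-\lambda n_c)^2\ge t_c/4$. Block $\ell$ alone gives
$$\|u(T)\|^2\ge\frac n{m_\ell}\Big[\sum_c(t_c-\lambda n_c)^2+(\tau-s)^2\Big]\ge\frac ts\Big[\frac\tau4+(\tau-s)^2\Big].$$
The last bracket is at least $s/8$ if $\tau\ge s/2$, and at least $s^2/4$ otherwise. Hence
$$B(T)\ge\frac{\|u(T)\|^2}t\ge\frac{\min\{1,s\}}8\ge\frac{\min\{1,Dn^{-1/L}\}}{32}.$$
Larger sets are covered by taking complements. Dividing by $V\le4L$ completes the proof. ∎

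**Corollary 1.** *For each fixed $d$, $\rho(n,d)=\Theta(n^{-1/d})$. For $\log_2^2n\le d\le n$, $\rho(n,d)=\Theta(\log d/\log n)$ with absolute constants.*

*Proof.* The upper bounds are Theorem 4(c) and (b). For the first lower bound, take $D=1$ and $L=d$.

For the second, take $L=\lceil2\log n/\log d\rceil$ and $D=\lfloor d/L\rfloor$. Since $4\le d\le n$, we have $L\le3\log n/\log d\le\frac32\sqrt d\le d$. Hence $D\ge d/(2L)\ge\sqrt d/3\ge n^{1/L}/3$, and Theorem 5 applies. ∎

Consequently, the core can allow a constant fraction of the VCG-like total if and only if $d\ge n^{\Omega(1)}$. If all $a_i$ are $O(V)$, Theorem 4(a) shows that $d=\Omega(n)$ is needed.

### C. Truncated Valuations and Other Losses

Suppose that $v_i(S)$ is replaced by its positive part, as in [5]. If the global model is at least as accurate as each local model, the surpluses are unchanged and each $w(S)$ can only increase. Every core payment then still has total at most $\varphi$.

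The examples of Theorem 5 also survive truncation if we choose $\theta^*=\theta_N$. The constraint of $S=N\setminus T$ becomes
$$p(T)\le\sum_{i\in S}\min\{a_i,\|\theta_S-\theta_N\|^2\}.$$
The right side either equals $|T|B(T)/n$ or is at least some $a_i\ge(n-1)\varphi/n$. So $(\varphi/n)\mathbf 1$ stays in the core. The VCG-like payments are the right sides for singletons $T$, and they can only decrease.

For a nonquadratic accuracy, suppose that the term $\|h\|^2$ in (2) is replaced by a quantity between $c_1\|h\|^2$ and $c_2\|h\|^2$, where $c_1\ge0$. With an ample budget, the same proofs place the largest core total in $[c_1\varphi,c_2\varphi]$ and the VCG-like total in $[c_1V,c_2V]$. The upper bound $c_2\varphi$ uses only the upper estimate, so it holds for smooth accuracies that are not concave.

## V. Total Payment under Sampling Approximation

We now impose the constraints of $m$ random coalitions only. The proof below uses the symmetry argument of Wendel [17]. It relies on the following count of regions [18].

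**Lemma 3.** *Any $r$ hyperplanes through the origin divide $\mathbb R^k$ into at most $2\sum_{j=0}^{k-1}\binom{r-1}j$ open regions.*

**Theorem 6.** *Fix any local models. Let $\mathcal S=(S_1,\dots,S_m)$, with $m\ge4n$, be independent samples from a distribution on proper coalitions that is invariant under complementation. Let $B_{(1)}\le\dots\le B_{(m)}$ be the sorted values $B(S_k)$. With probability at least $1-e^{-n/2}$,*
$$B_{(1)}\le\max_{p\in C_0(\mathcal S)}p(N)\le B_{(4n)}$$
*and*
$$\min\{V,B_{(1)}\}-\eta\le\hat p(N)\le B_{(4n)} .$$

*Proof.* By Lemma 1, $y=(\beta/n)\mathbf 1$ is feasible for every $0\le\beta\le B_{(1)}$. This gives the first lower bound. For $\beta=\min\{V,B_{(1)}\}$, this point is within distance $(V-\beta+\eta)/\sqrt n$ of the VCG point. Hence
$$V-\hat p(N)\le\sqrt n\,\|\hat p-p^{VCG}\|\le V-\beta+\eta,$$
which gives the second lower bound.

For the upper bounds, put $T_k=N\setminus S_k$ and $h_k=\mathbf 1_{T_k}-(|T_k|/n)\mathbf 1$. Constraint (1) reads
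$$\langle h_k,y\rangle\le\frac{|T_k|}n\big(B(S_k)-y(N)\big).$$
Condition on the unordered pairs $\{S_k,T_k\}$. They determine the values $B(S_k)$, and they determine each $h_k$ up to sign. The signs are independent and uniform.

Select the $4n$ indices with the smallest values, breaking ties by index. A feasible $y$ with $y(N)>B_{(4n)}$ would have $\langle h_k,y\rangle<0$ for all of them. The selected signs would then describe an open region of an arrangement of $4n$ hyperplanes in the $(n-1)$-dimensional space $\mathbf 1^\perp$. By Lemma 3 and Hoeffding's inequality, this has probability at most
$$\Pr\big[\mathrm{Bin}(4n-1,\tfrac12)\le n-2\big]\le e^{-n/2}.\qquad∎$$

The three mechanisms are therefore governed by the mean, the minimum and a low quantile of the same statistic. A probable-core guarantee does not control the distance between that quantile and the minimum.

## VI. Comparison on Gaussian Local Models

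Let $\theta_i-\theta^*$ be independent standard Gaussian vectors, and sample $m\ge4n$ proper coalitions uniformly and independently. We let $n\to\infty$ with
$$d/\ln n\to\infty,\qquad d\ln n/n\to0 .$$
Random $o(1)$ terms tend to zero in probability.

Truncation plays no role here. With probability tending to one, a union bound shows that every local model has squared error above $3d/4$, while every midpoint of two local models has squared error below $3d/4$. Each $\theta_S$ with $|S|\ge2$ is an average of such midpoints, so all valuations are nonnegative.

Let $I(x)=(x-1-\ln x)/2$. For $c\ge0$, let $\psi(c)\in(0,1]$ solve $I(\psi(c))=c$. We use the second moment method, as in [15], [16]. The exponential rate in the first formula below corresponds to the discrepancy rate $2^{-n/d}$ of [16].

**Theorem 7.** *In this model,*
$$\frac\varphi V=(1+o(1))\,e^{-1}4^{-n/d},\qquad\frac{\hat p(N)}V=\psi\Big(\frac{\ln m}d\Big)+o(1),\qquad\frac{\|p^*-p^\nabla\|_1}V=o(1).$$

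*Proof.* For a proper set $T$ of size $t$, the vector $G_T=u(T)\sqrt{n/(t(n-t))}$ is standard Gaussian. So $B(T)$ has the law $\chi^2_d$. Also $(n-1)V$ has the law $\chi^2_{d(n-1)}$, and $E\eta^2\le E(B(\{1\})-d)^2=2d$. Thus $V=(1+o(1))d$ and $\eta=o(d)$.

For $0<x\le1$ and an absolute constant $K$,
$$\frac{e^{-dI(x)}}{K\sqrt d}\le\Pr[\chi^2_d\le xd]\le e^{-dI(x)} .\tag{5}$$
The upper bound is Chernoff's, and it also bounds $\Pr[\chi_d^2\ge xd]$ for $x\ge1$. For the lower bound, the probability is at least $e^{-xd/2}(xd/2)^{d/2}/\Gamma(d/2+1)$, and Stirling's formula applies.

First suppose that $m\le2^n$. Put $c=(\ln m)/d$ and fix $\delta>0$.

*Step 1: lower bound.* Consider any family of at most $m$ proper sets chosen independently of the models. By (5), all its members have $B(T)\ge d\,\psi(c+\delta)$, except with probability $e^{-\delta d}$.

*Step 2: upper bound for $c<\delta$.* Let $x'>1$ solve $I(x')=2\delta$. By a union bound, $B_{(m)}\le x'd$ except with probability $e^{-\delta d}$.

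*Step 3: upper bound for $c\ge\delta$.* Put $x=\psi(c-\delta)$ and $\alpha=\Pr[\chi_d^2\le xd]$. By (5), $\alpha\ge e^{\delta d}/(Km\sqrt d)$. Let $t=\lfloor n/2\rfloor$, and let $\mu$ be the fraction of sets of size $t$ with $B(T)\le xd$. Then $E\mu=\alpha$.

For two sets $T,T'$ of size $t$, we can write
$$G_{T'}=\kappa G_T+\sqrt{1-\kappa^2}\,G,\qquad\kappa=\frac{n|T\cap T'|-t^2}{t(n-t)},$$
where $G$ is standard Gaussian and independent of $G_T$. Among balls of a given radius, the centered one has the largest Gaussian measure [19]. Dilating it by a factor $a\ge1$ multiplies its measure by at most $a^d$. So for $|\kappa|<1$,
$$\Pr[B(T)\le xd,\ B(T')\le xd]\le\alpha^2(1-\kappa^2)^{-d/2}.$$

Now let $T$ and $T'$ be independent and uniform. Hoeffding's inequality for sampling without replacement [20] gives $\Pr[|\kappa|\ge s]\le2e^{-ns^2/6}$. If $|\kappa|\le1/2$, then $(1-\kappa^2)^{-d/2}\le e^{d\kappa^2}$. If $|\kappa|<1$, then $1-\kappa^2\ge n^{-2}$. Therefore
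$$E\big[(1-\kappa^2)^{-d/2};\,|\kappa|<1\big]\le Ee^{d\kappa^2}+2e^{-n/24}n^d\le1+\frac{2d}{n/6-d}+o(1)=1+o(1).$$
The event $|\kappa|=1$ requires $T'=T$ or $T'=N\setminus T$. Its probability is at most $2(n+1)2^{-n}=o(\alpha)$, so it contributes $o(\alpha^2)$ to $E\mu^2$. Hence $E\mu^2\le(1+o(1))\alpha^2$, and $\mu\ge\alpha/2$ with probability tending to one.

A sampled coalition has size $t$ with probability at least $1/(n+1)$. Given models with $\mu\ge\alpha/2$, the number of samples with $B\le xd$ is binomial with mean at least $m\alpha/(2n+2)$. This exceeds $8n$ for large $n$, because $d/\ln n\to\infty$. Thus $B_{(4n)}\le d\,\psi(c-\delta)$ with probability tending to one.

*Step 4: conclusion.* The function $\ln\psi$ is continuous on $[0,\infty)$, and its derivative $-2/(1-\psi)$ is bounded on $[1,\infty)$. So it is uniformly continuous. Letting $\delta\to0$ shows that $B_{(1)}$ and $B_{(4n)}$ both equal $(1+o(1))\,d\,\psi(c)$. Theorem 6 now gives the second formula for $m\le2^n$.

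Take $m=2^n$. Step 1 applied to all proper sets, together with $\varphi\le B_{(4n)}$, gives $\varphi=(1+o(1))\,d\,\psi(n\ln2/d)$. The identity $\psi(c)=e^{\psi(c)-1-2c}$ then yields the first formula. The third follows from Theorem 3.

Finally, let $m>2^n$. Additional samples can only lower $B_{(4n)}$, so Theorem 6 gives $-\eta\le\hat p(N)\le o(d)$. Also $\psi((\ln m)/d)=o(1)$, so the second formula holds in this case too. ∎

Theorem 7 separates the sampled mechanism from the exact one. If $m$ is polynomial in $n$, as in [5], the server pays $(1+o(1))V$, although the core permits only an exponentially small fraction of $V$. By Theorem 2, the sampled payment then lies in the strong $\epsilon$-core only if $\epsilon\ge(\frac12-o(1))V$. Halving the total takes $\exp\big((I(\tfrac12)+o(1))d\big)$ samples, where $I(\tfrac12)\approx0.097$.

The gradient payment does better in this model. It requires one gradient evaluation, satisfies every core constraint, and is within $o(V)$ of the exact core-selecting payment in $\ell_1$ distance.

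## VII. Conclusion

For quadratic loss, the total that the server can pay in the core of the averaging game is the smallest between-group sum of squares of the local models. This formula gives the worst-case ratio to the VCG-like total and shows that uniform sampling can miss almost the entire difference between the two mechanisms.

The order of $\rho(n,d)$ remains undetermined when $d$ grows but stays below $\log_2^2n$. There, Theorems 4 and 5 differ by a factor of at most $O(\log^2n)$. Our analysis also concerns a single round with equal weights and given uploads. It does not cover the reputation weights of [5] or strategic behavior across rounds.
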